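# Near-Optimal Worst-Case Guarantees for Influence Minimization via Node Blocking

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence Minimization* (IMIN) takes a social network, a set of misinformation seeds and a budget $k$, and asks which $k$ nodes to block so that the expected spread falls as much as possible. Under the independent cascade model the objective is not submodular, and the state-of-the-art Sandwich algorithms offer only a data-dependent ratio. We bound this ratio in advance and show that the bound is nearly optimal.

Let $n$ be the number of non-seed nodes and $\lambda$ the largest total propagation probability entering a node. For $\lambda\le1$, which includes the standard weighted cascade model, we obtain the ratio $(1-1/e-\epsilon)\max\{1-\lambda,\ n^{-1/3}/500\}$ on every graph, for every seed set and budget. Conversely, it is NP-hard to improve the first term by more than a polylogarithmic factor in $1/(1-\lambda)$, or to improve the exponent $1/3$. For each fixed $\lambda>1$, even the ratio $n^{-1+\epsilon}$ is NP-hard.

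## 1 Introduction

Misinformation travels along the same social links as any other content, and suspending a few accounts is one of the most direct ways to contain it. IMIN via node blocking [19, 20] formalizes the choice of these accounts. It is difficult because blockers complement one another: a user exposed along several routes is protected only when all of them are cut.

Wang et al. [18] approach this difficulty with the Sandwich framework [13]. Their algorithm SandIMIN maximizes a submodular lower bound and a submodular upper bound on the objective. Its stated ratio is essentially $1-1/e-\epsilon$ times a factor measuring how tight the bounds happen to be. Subsequent work tightens the upper bound and greatly accelerates the sampling [8, 9], but this factor remains data-dependent.

We show that the factor is governed by a parameter that can be read off the input: the largest total probability $\lambda$ entering a node. The experiments of [18] set each $p(u,v)$ to the inverse in-degree of $v$, so all of them have $\lambda\le1$. Our contributions are as follows.

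- For $\lambda\le1$, we prove that the lower bound of [18] is within a factor $\max\{1-\lambda,\Omega(n^{-1/3})\}$ of the objective on **every** blocker set. The same factor bounds the submodularity ratio.
- We give a polynomial-time algorithm that attains the Sandwich ratio on all instances, and hence this worst-case ratio when $\lambda\le1$.
- We prove nearly matching hardness results, summarized below.

| Regime | Ratio achieved | NP-hard ratio |
|---|---|---|
| $\lambda<1$ | $(1-1/e-\epsilon)(1-\lambda)$ | $(1-\lambda)\,\mathrm{polylog}\frac1{1-\lambda}$, for $\lambda$ near 1 |
| $\lambda=1$, or weighted cascade | $\Omega(n^{-1/3})$ | $n^{-1/3+\epsilon}$ |
| fixed $\lambda>1$ | $\Omega(k/n)$ (trivial) | $n^{-1+\epsilon}$ |

*The results are theoretical, and constants are not optimized. All proofs appear in the appendix.*

## 2 Preliminaries

We first fix the model and notation, and then recall the existing guarantees.

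### 2.1 Problem Definition

Let $G=(V,E)$ be a simple directed graph with $m$ edges and probabilities $p(u,v)\in(0,1]$. Let $S$ be the seed set, $n=|V\setminus S|\ge2$ and $1\le k\le n$. We assume that some edge leads from $S$ to $V\setminus S$.

**Diffusion model.** In the independent cascade (IC) model [12], each edge is *live* independently with its probability. The live edges form a *realization* $\phi$. A node $u$ *reaches* $v$ if there is a live path, possibly of length zero, from $u$ to $v$. A node is *active* if a seed reaches it.

**Problem statement.** A blocker set $B\subseteq V\setminus S$ *protects* $v$ if $v$ is active in $\phi$ but not in $\phi-B$. Let $D(B)$ be the expected number of protected nodes. IMIN asks for a set attaining $\mathrm{OPT}=\max_{|B|\le k}D(B)$.

**Definition 2.1 (In-weight).** The in-weight of an instance is
$$\lambda=\max_{v\notin S}\sum_{u\notin S}p(u,v).$$

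Edges leaving the seeds do not count. The *weighted cascade* model, in which $p(u,v)=1/\mathrm{indeg}(v)$, always has $\lambda\le1$.

### 2.2 Existing Solutions Revisited

**Bounding functions.** A non-seed node $u$ *dominates* an active node $v$ if $u$ lies on every live path from $S$ to $v$. The lower bound $D^L(B)$ of [18] is the expected number of active nodes that have a dominator in $B$.

The upper bound $D^U(B)$ is the expected number of active nodes $v$ such that $B$ meets one shortest live path from $S$ to $v$, chosen by a fixed rule. This is the sharper bound of the follow-up algorithm CBFM (see [9, §3.2]). Our results also hold with the upper bound of [18].

Both are coverage functions, and $D^L\le D\le D^U$. Write $\mathrm{OPT}^L=\max_{|B|\le k}D^L(B)$.

**The state-of-the-art approach.** Sandwich algorithms compute approximate maximizers $B_L$ of $D^L$ and $B_U$ of $D^U$, and keep the best candidate. Their guarantees are expressed through
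$$\tau=\max\left\{\frac{\mathrm{OPT}^L}{\mathrm{OPT}},\ \frac{D(B_U)}{D^U(B_U)}\right\}.$$

**Limitations.** These analyses give no a priori lower bound on $\tau$. The analysis in [18] also has two gaps. First, as Chen [9] observes, it compares candidates by their estimated remaining spread, which does not preserve a multiplicative guarantee on $D$. Chen therefore restates the guarantee for the remaining spread. Second, its concentration lemma treats the coverage of one realization, divided by the expected spread, as a $[0,1]$-valued variable, although this quotient can exceed 1. We rely on neither step.

## 3 Worst-Case Sandwich Approximation

### 3.1 Overview

Algorithm 1 follows the Sandwich framework. Its samples and the procedure Cover are defined in Section 5.

> **Algorithm 1.**
> 1. $(B_L,\theta)\leftarrow\mathrm{Cover}(D^L)$.
> 2. $(B_U,\theta')\leftarrow\mathrm{Cover}(D^U)$.
> 3. Draw $\theta$ fresh samples. Return whichever of $B_L,B_U$ protects the target in more of them.

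**Theorem 3.1 (Main theorem).** *Let $0<\epsilon,\delta<1/2$. On every instance, Algorithm 1 runs in expected time $O(m+(1+\lambda)n^2\epsilon^{-2}\log(n/\delta))$. With probability at least $1-\delta$, it returns a set $B$ of at most $k$ nodes with $D(B)\ge(1-1/e-\epsilon)\,\tau\cdot\mathrm{OPT}$. If $\lambda\le1$, then on the same event*
$$D(B)\ \ge\ \Big(1-\frac1e-\epsilon\Big)\max\Big\{1-\lambda,\ \frac1{500\,n^{1/3}}\Big\}\cdot\mathrm{OPT}.$$

### 3.2 Tightness of the Lower Bound

**Definition 3.2 (Branching weight).** For $u\notin S$, let $\sigma_u$ be the sum of the probabilities entering $u$ in $G-S$, with one largest term omitted. For a subgraph $H$ of $G-S$, let
$$\chi(H,v)=\sum_u\sigma_u\Pr[u\text{ reaches }v\text{ in }H],\qquad K=\max\{1,\ \max_v\chi(G-S,v)\}.$$

For $\lambda\le1$, the number $K$ is at most the largest expected size of a reverse reachable set.

**Theorem 3.3.** *Let $\lambda\le1$ and $\gamma=\max\{1-\lambda,\ 1/(45K)\}$. Then $K\le11n^{1/3}$, and*
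$$\gamma D(B)\le D^L(B)\le D(B)\qquad\text{for all }B\subseteq V\setminus S.$$

Thus every algorithm that approximately maximizes $D^L$, including the fast one in [9], inherits a worst-case guarantee. So does the plain greedy algorithm.

**Corollary 3.4.** *If $\lambda\le1$, then for all $A,B\subseteq V\setminus S$,*
$$\sum_{u\in A\setminus B}\big(D(B\cup\{u\})-D(B)\big)\ge\gamma\,\big(D(A\cup B)-D(B)\big).$$
*Consequently, greedy with exact marginal gains has ratio at least $1-e^{-\gamma}$.*

**Example 3.5.** Let a seed activate $v_1$ and $v_2$ surely, and let each of them point to $v_3$ with probability $p$. The set $\{v_1,v_2\}$ protects $v_3$ with probability $2p-p^2$, and contains a dominator of $v_3$ with probability $2p(1-p)$. The counterexample for greedy in [18] takes $p=1$, so that $\lambda=2$ and the ratio of these probabilities is 0. Under the weighted cascade model, $p=1/2$ and the ratio is $2/3$.

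**Roadmap.** Section 4 develops Theorem 3.3, Section 5 completes the algorithm, and Section 6 establishes hardness.

## 4 Lower Bounding Function Analysis

Throughout this section, $\lambda\le1$. We must show that losses like the one in Example 3.5 cannot compound too much along long, overlapping paths.

### 4.1 Reduction to Source Graphs

A *source graph* is a subgraph $H$ of $G-S$ together with a set $T$ of nodes that have no incoming edges in $H$. Define
$$q(H,v)=\Pr[\text{at least one node of }T\text{ reaches }v],\qquad r(H,v)=\Pr[\text{exactly one does}].$$
When nodes are deleted from $H$, we restrict $T$ accordingly. We set $q=r=\chi=0$ if $v\notin H$.

**Lemma 4.1.** *If $r\ge\gamma q$ at every node of every source graph, then $D^L\ge\gamma D$.*

### 4.2 The Subcritical Bound

On a tree, $q$ and $r$ satisfy an exact recursion. The following inequality of van den Berg, Häggström and Kahn lets us use that recursion as a lower bound on any graph.

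**Lemma 4.2 ([4]).** *In a directed graph with independent edges, let $C$ be the set of nodes that reach a fixed node $v$. For node sets $X,Y$ and nonnegative increasing functions $f,g$ of $C$,*
$$\mathbb E[f;C\cap X=\emptyset]\ \mathbb E[g;C\cap Y=\emptyset]\le\mathbb E[fg;C\cap X\cap Y=\emptyset]\ \Pr[C\cap(X\cup Y)=\emptyset].$$

Here $\mathbb E[f;\mathcal A]$ means $\mathbb E[f\mathbf 1_{\mathcal A}]$.

**Lemma 4.3.** *At every node of every source graph,*
$$r\ \ge\ (1-\lambda)\,q+\lambda\,\frac{q^2}{2-q}.$$

### 4.3 The Critical Bound

At $\lambda=1$ the linear term vanishes. However, a reverse search in a finite graph eventually runs into nodes it has already visited, and this acts as a weak form of subcriticality. The next two lemmas quantify the effect.

**Lemma 4.4.** *At every node of every source graph, $r\ge q/(45K)$.*

**Lemma 4.5.** $K\le11n^{1/3}$.

**Putting together.** Lemmas 4.1 and 4.3–4.5 prove Theorem 3.3.

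## 5 Bounding Functions Maximization

In this section $\lambda$ is arbitrary, and running times refer to the real RAM model.

**Sampling.** Delete the edges entering $S$, and merge the seeds into one node $s$ with $p(s,v)=1-\prod_{u\in S}(1-p(u,v))$. Let $\pi$ be the probability that some edge leaving $s$ is live. Let $I\ge1$ be the expected number of active non-seed nodes given this event.

A *sample* is a realization conditioned on this event, together with a uniform target $v\in V\setminus S$. Its *lower set* consists of the dominators of $v$. Its *upper set* consists of the non-seed nodes on the chosen shortest path to $v$. Both are empty if $v$ is inactive.

A set $B$ meets the lower set with probability $D^L(B)/(\pi n)$, protects the target with probability $D(B)/(\pi n)$, and meets the upper set with probability $D^U(B)/(\pi n)$.

**Lemma 5.1.** *After $O(m+n)$ preprocessing, a sample and its two sets can be generated in expected time $O((1+\lambda)I)$. Moreover, $\mathrm{OPT}^L/(\pi n)\ge kI/n^2$.*

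**Selection.** We use sample doubling, as is usual in influence maximization [17]. Let $\Lambda=\lceil c\,\epsilon^{-2}(k\ln n+\ln(1/\delta))\rceil$ for a sufficiently large absolute constant $c$.

> **Procedure Cover$(Z)$**, for $Z\in\{D^L,D^U\}$. For $\theta=\Lambda,2\Lambda,4\Lambda,\dots$:
> 1. Draw $\theta$ fresh samples and take their lower or upper sets, according to $Z$.
> 2. Choose a set $B$ of $k$ nodes by greedy maximum coverage.
> 3. If $B$ meets at least $\Lambda$ of the sets, return $(B,\theta)$.

**Lemma 5.2.** *Cover$(Z)$ draws $O(\Lambda n^2/(kI))$ samples in expectation. With probability at least $1-\delta/3$, its output satisfies*
$$Z(B)\ge(1-1/e)(1-0.4\epsilon)\max_{|A|\le k}Z(A)\qquad\text{and}\qquad\theta Z(B)/(\pi n)\ge\Lambda/2.$$

## 6 Hardness of Approximation

**Theorem 6.1.** *There are absolute constants $c$ and $\lambda_0<1$ such that, for every $\epsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ with ratio*

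1. *$(1-\lambda)\ln^c\frac1{1-\lambda}$ on instances of in-weight at most $\lambda$, for each fixed $\lambda\in(\lambda_0,1)$;*
2. *$n^{-1/3+\epsilon}$ on weighted cascade instances;*
3. *$n^{-1+\epsilon}$ on instances of in-weight at most $\lambda$, for each fixed $\lambda>1$.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds blocker sets with these ratios.*

We reduce from the following gap problem, which is NP-hard for some constant $\epsilon_0\in(0,1)$ [5]. Given a cubic graph $\Gamma$ on $N$ nodes and a number $0\le c^*\le3N/2$, decide whether its maximum cut is at least $c^*$ (YES) or at most $c^*-\epsilon_0N$ (NO). By taking two disjoint copies of $\Gamma$, we may assume that some maximum cut is a bisection.

### 6.1 Amplifying the Cut Gap

The first part of the reduction is a *base* network, made of *chains* that share only the seed. Its output nodes are called *terminals*. It also uses auxiliary *relay* nodes, each with a single outgoing edge.

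**Lemma 6.2.** *For every sufficiently large integer $h$, one can construct in time $\mathrm{poly}(N,\log h)$ a budget $k\ge N$ and a base with $M$ chains. Here $\ln h\le M\le(\ln h)^{O(1)}$, and both $k$ and the number of base nodes are at most $N(\ln h)^{O(1)}$. For any $w\ge1$, one can attach $w$ terminals to each chain, with one relay per terminal, so that the following hold.*

- **(a)** *In a YES instance, blocking some $k$ base nodes leaves all terminals inactive with probability at least $15/16$.*
- **(b)** *Let $|B|\le k$, where $B$ contains no relay and at most $w/2$ terminals of each chain. If the instance is NO, or if $B=\emptyset$, then all terminals are inactive with probability at most $h^{-2}$.*
- **(c)** *The edges entering any one node all have the same probability $1/d$, for an integer $d=O(kw)$, and there are at most $d/2$ of them.*

### 6.2 The Critical Cone

The second part rewards silencing all the terminals. Put $g=2Mw$, and suppose that $g\le h/2$ and $1-\frac1{2h\ln h}\le\lambda\le1$. Let
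$$W=\lceil2h\ln h\,(k+2\ln^2h)\rceil.$$

The *cone* has layers $g,g+1,\dots,h$. Layer $g$ consists of the $g/2$ terminals, and each layer $j>g$ has $Wj$ nodes. Every node of layer $j$ points to every node of layer $j+1$, with probability $\lambda$ divided by the size of layer $j$.

If even one terminal is active, about a $2/j$ fraction of layer $j$ becomes active. Silencing only some of the terminals therefore achieves little.

**Lemma 6.3.** *In a YES instance, the set in Lemma 6.2(a) protects $\Omega(Wh)$ cone nodes in expectation. In a NO instance, every set $B$ as in Lemma 6.2(b) protects $O(Wg^2\ln h)$ cone nodes in expectation.*

## 7 Related Work

**Influence minimization.** Node blocking under the IC model goes back to [19]. Xie et al. introduce dominator trees for it [20], and obtain the ratio $1-1/e-\epsilon$ under the linear threshold model [21]. The closest works are SandIMIN [18], CBFM, RF-S [9] and SIG [8], whose guarantees are data-dependent or certified after the run. Our samples adapt those of SandIMIN and CBFM, and we claim no practical speedup over these systems. Babay et al. [3] give bicriteria algorithms for the remaining spread, which exceed the budget.

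The idea that averaging over realizations can bring the objective close to submodular appears in Srivastava and Teng [16], who analyze greedy immunization on sparse cascading networks. To our knowledge, neither the bounds of Theorem 3.3 nor the matching hardness results were known.

**Percolation.** Lemma 4.2 and its proof are due to [4]; we include the proof for the directed form that we need. The relation $r\gtrsim q^2$ resembles the mean-field inequalities of Aizenman and Barsky [2], but requires no symmetry of the graph. The stopped exploration in Lemma 4.5 is inspired by the martingale method of Nachmias and Peres [14].

## 8 Conclusion

We have turned the data-dependent Sandwich ratio for IMIN into the worst-case ratio $\Omega(\max\{1-\lambda,n^{-1/3}\})$ for all instances with $\lambda\le1$. Both terms are nearly optimal, and the threshold $\lambda=1$ cannot be raised. It remains open to close the polylogarithmic gap for $\lambda<1$ and the $n^{o(1)}$ gap at $\lambda=1$.

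## Appendix

We use two classical inequalities.

- *Harris's inequality* [11]: increasing functions of independent bits are nonnegatively correlated.
- *The four functions theorem* [1]: if nonnegative functions on the subsets of a finite set satisfy $f_1(A)f_2(A')\le f_3(A\cap A')f_4(A\cup A')$ for all $A,A'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

### Proof of Lemma 4.1

Fix $B$. Let $A\supseteq S$ be the set of nodes active in $\phi-B$, and let $T$ be the set of blockers that receive a live edge from $A$. Condition on $(A,T)$. This constrains only edges with tail in $A$. Let $H$ be $G-A$ without the edges entering $T$. Then $(H,T)$ is a source graph whose edges keep their original distribution.

Every live edge leaving $A$ ends in $T$. Hence, on a live path from $S$ to a node $v\notin A$, the last node belonging to $A\cup T$ lies in $T$, and the rest of the path lies in $H$. All nodes of $T$ are active in $\phi$. So $v$ is protected exactly when $T$ reaches it in $H$.

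If only one node of $T$ reaches $v$ in $H$, that node dominates $v$. Therefore
$$D^L(B)\ge\mathbb E\sum_v r(H,v)\ge\gamma\,\mathbb E\sum_vq(H,v)=\gamma D(B).\qquad\square$$

### Proof of Lemma 4.2

We use induction on the number of nodes. If $v\in X\cup Y$, the left side is zero. If $X\cap Y=\emptyset$, Harris's inequality bounds the left side by
$$\mathbb Ef\ \mathbb Eg\ \Pr[C\cap X=\emptyset]\Pr[C\cap Y=\emptyset]\le\mathbb E[fg]\Pr[C\cap(X\cup Y)=\emptyset].$$

Otherwise, pick $z\in X\cap Y$ and put $X_0=X\setminus\{z\}$ and $Y_0=Y\setminus\{z\}$. Let $A$ be the set of live out-neighbors of $z$, with product law $\nu$. Let $C'$ be the set of nodes that reach $v$ without using $z$; it is independent of $A$. For any set $U$ containing $z$, the set $C$ avoids $U$ exactly when $C'$ avoids $(U\setminus\{z\})\cup A$, and in that case $C=C'$.

The four factors in the lemma are therefore the sums over $A$ of
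$$\begin{aligned}
f_1(A)&=\nu(A)\,\mathbb E[f(C');\ C'\cap(X_0\cup A)=\emptyset],\\
f_2(A)&=\nu(A)\,\mathbb E[g(C');\ C'\cap(Y_0\cup A)=\emptyset],\\
f_3(A)&=\nu(A)\,\mathbb E[f(C')g(C');\ C'\cap((X_0\cap Y_0)\cup A)=\emptyset],\\
f_4(A)&=\nu(A)\Pr[C'\cap(X_0\cup Y_0\cup A)=\emptyset].
\end{aligned}$$
We have $\nu(A)\nu(A')=\nu(A\cap A')\nu(A\cup A')$ and $(X_0\cup A)\cap(Y_0\cup A')\supseteq(X_0\cap Y_0)\cup(A\cap A')$. With these facts, the induction hypothesis gives the condition of the four functions theorem. $\square$

### Proof of Lemma 4.3

Let $F(q)=(1-\lambda)q+\lambda q^2/(2-q)$. This function is convex on $[0,1]$, with $F(0)=0$ and $F(1)=1$. We use induction on the number of nodes of $H$. The claim is immediate if $v$ has no incoming edge, which includes the case $v\in T$.

**Exploration.** Let $e_1,\dots,e_d$ be the edges entering $v$, with tails $u_i$ and probabilities $p_i$. Let $C_i$ be the set of nodes that reach $v$ when $e_{i+1},\dots,e_d$ are deleted. Thus $C_0=\{v\}$.

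Given $C_0,\dots,C_{i-1}$, the edges $e_i,\dots,e_d$ and the edges of $H-C_{i-1}$ keep their original distribution. If $e_i$ is live, then $C_i\setminus C_{i-1}$ is the set of nodes that reach $u_i$ in $H-C_{i-1}$. Otherwise it is empty.

**Recursion.** Let $N_i=\Pr[C_i\cap T=\emptyset]$ and $R_i=\Pr[|C_i\cap T|=1]$. Since the $p_j$ are positive and sum to at most 1, we have $N_{i-1}\ge\prod_{j<i}(1-p_j)>0$. Define
$$a_i=\mathbb E[q(H-C_{i-1},u_i)\mid C_{i-1}\cap T=\emptyset],\qquad x_i=p_ia_i.$$
Then $N_i=N_{i-1}(1-x_i)$.

Given $C_{i-1}=C$, step $i$ adds no node of $T$ with probability $g(C)=1-p_i\,q(H-C,u_i)$, which is increasing in $C$. For $t\in T$, apply Lemma 4.2 to $C_{i-1}$ with $f=\mathbf 1[t\in C]$, $X=T\setminus\{t\}$ and $Y=T$. After division by $N_{i-1}$, it gives
$$\mathbb E[g;\ C_{i-1}\cap T=\{t\}]\ge(1-x_i)\Pr[C_{i-1}\cap T=\{t\}].$$

Sum over $t$, and add the event that $C_{i-1}$ misses $T$ and step $i$ finds exactly one node of $T$. The induction hypothesis and Jensen's inequality yield
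$$R_i\ge(1-x_i)R_{i-1}+N_{i-1}\,p_iF(a_i).$$
Write $\Phi(x,p)=x^2/(2p-x)$, so that $p_iF(a_i)=(1-\lambda)x_i+\lambda\Phi(x_i,p_i)$. Unrolling the recursion gives
$$q=1-\prod_i(1-x_i),\qquad r\ge\sum_i\big((1-\lambda)x_i+\lambda\Phi(x_i,p_i)\big)\prod_{j\ne i}(1-x_j).\tag{1}$$

**Linear term.** For $q<1$, we have $\sum_i\frac{x_i}{1-x_i}\ge-\ln(1-q)\ge\frac{2q}{2-q}$. Hence
$$\sum_ix_i\prod_{j\ne i}(1-x_j)\ge q-\frac{q^2}{2-q}.\tag{2}$$
For $q=1$, inequality (2) is trivial.

**Quadratic term.** Let $a,b>0$ with $a+b\le1$. Let $0\le x\le a$, $0\le y\le b$ and $z=x+y-xy$. We claim that
$$(1-y)\Phi(x,a)+(1-x)\Phi(y,b)\ge\Phi(z,a+b).\tag{3}$$
Put $Q=2(a+b)-z$, so that $Q\le2-z$. By Cauchy–Schwarz, the left side of (3) is at least $(x\sqrt{1-y}+y\sqrt{1-x})^2/(Q-xy)$. The numerator equals
$$z^2-xy\big(1-\sqrt{1-z}\big)^2=z^2\Big(1-\frac{xy}{(1+\sqrt{1-z})^2}\Big).$$
Since $(1+\sqrt{1-z})^2\ge2-z\ge Q$, this is at least $z^2(Q-xy)/Q$, which proves (3).

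Applying (3) repeatedly and using $\sum_ip_i\le\lambda\le1$, we obtain
$$\lambda\sum_i\Phi(x_i,p_i)\prod_{j\ne i}(1-x_j)\ge\frac{\lambda q^2}{2\lambda-q}\ge\frac{q^2}{2-q}.\tag{4}$$
Substituting (2) and (4) into (1) gives $r\ge F(q)$. $\square$

### Proof of Lemma 4.4

Let $\alpha=1/(45K)$ and $\xi(H,v)=1+\chi(H,v)/K\in[1,2]$. We prove by induction on the number of nodes that
$$r\ge\alpha q+\frac{q^2}{4\xi}.\tag{5}$$
Inequality (5) implies $r\ge(\alpha+t)q-t^2\xi$ for every real $t$.

If $q=0$, there is nothing to prove. If $q\ge4\alpha$, Lemma 4.3 gives $r\ge q^2/2\ge\alpha q+q^2/4$. So assume $0<q<4\alpha$; in particular, $v\notin T$.

Use the exploration from the previous proof, ordered so that $p_d$ is largest. For $f\in\{q,r,\xi\}$, write
$$\langle f\rangle_i=p_i\,\mathbb E[f(H-C_{i-1},u_i);\ C_{i-1}\cap T=\emptyset].$$
Splitting according to the first step that finds a node of $T$ gives
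$$q=\sum_i\langle q\rangle_i,\qquad r\ge\langle r\rangle_d+(1-q)\sum_{i<d}\langle r\rangle_i.\tag{6}$$
For the inequality, note that the steps after step $i$ explore a subgraph of $H$ with unexamined edges. They therefore find a new node of $T$ with conditional probability at most $q$.

The exploration also gives $\chi(H,v)=\sigma_v+\sum_ip_i\,\mathbb E\chi(H-C_{i-1},u_i)$. Since $\sum_ip_i\le1$ and $\sum_{i<d}p_i\le\sigma_v$, it follows that
$$\sum_i\langle\xi\rangle_i\le\xi-\frac{\sigma_v}K,\qquad\sum_{i<d}\langle\xi\rangle_i\le2\sigma_v.\tag{7}$$

Take $t=q/(2\xi)$ and $t'=(1+9\alpha)t$. Then
$$q(\alpha+t')=t\big(2\xi\alpha+q(1+9\alpha)\big)\le t(8\alpha+36\alpha^2)\le t'-t,$$
so $(1-q)(\alpha+t')\ge\alpha+t$. Apply the induction hypothesis with $t$ at step $d$, and with $t'$ at the other steps. By (6) and (7),
$$r\ge(\alpha+t)q-t^2\Big(\xi-\frac{\sigma_v}K\Big)-2\sigma_v(t'^2-t^2).$$
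Finally, $2(t'^2-t^2)=(36\alpha+162\alpha^2)t^2\le t^2/K$. Hence $r\ge(\alpha+t)q-t^2\xi$, which is (5) for our choice of $t$. $\square$

### Proof of Lemma 4.5

Let $\ell_u$ be the probability that no edge entering $u$ in $G-S$ is live. Let $p$ be the largest probability of such an edge, or 0 if there is none.

If $p\ge1/2$, then $\sigma_u\le1-p\le1/2$ and $\ell_u\ge(1-p)(1-\sigma_u)\ge\sigma_u/2$. If $p<1/2$, the inequality $1-x\ge4^{-x}$ on $[0,1/2]$ gives $\ell_u\ge1/4$. Thus
$$\sigma_u\le4\ell_u,\qquad\sum_{x\notin S}p(x,u)^2\le p\le1-\ell_u.\tag{8}$$

**A bound for sets.** Let $H$ be a subgraph of $G-S$ and $A$ a set of its nodes. Let $a_u$ be the probability that $u$ reaches $A$ in $H$.

For $u\notin A$, this event is the union over $w$ of the increasing events "$(u,w)$ is live and $w$ reaches $A$ in $H-u$". Each has probability at most $p(u,w)a_w$. By Harris's inequality,
$$a_u\le1-\prod_w\big(1-p(u,w)a_w\big).$$

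Let $\omega(a)=a+a^2/2$. As a function of $-\ln(1-a)$, it vanishes at 0 and has derivative $1-a^2$. It is therefore concave, and hence subadditive, in that variable. So $\omega(a_u)\le\sum_w\omega(p(u,w)a_w)$ for $u\notin A$. Summing over $u$ and using (8),
$$\sum_u\Big(a_u+\frac{a_u^2}2\Big)\le\frac32|A|+\sum_w\Big(a_w+(1-\ell_w)\frac{a_w^2}2\Big).$$
Thus $\sum_u\ell_ua_u^2\le3|A|$, and Cauchy–Schwarz gives
$$\sum_u\ell_ua_u\le\sqrt{3n|A|}.\tag{9}$$

**A stopped search.** Let $h=\lceil n^{1/3}\rceil$, and for integers $z\ge0$ define
$$\Psi(z)=\sum_{j=1}^z\Big(\sqrt{3n/h}+\max\{h-j,0\}\Big).$$
This function is increasing and concave, and $\Psi(z)\ge\sqrt{3nz}$ when $z=0$ or $z\ge h$. For integers $1\le z<h$ and $\zeta\ge0$,
$$\Psi(z-1+\zeta)\le\Psi(z)+(\zeta-1)\big(\Psi(z+1)-\Psi(z)\big)-\mathbf 1[\zeta=0].\tag{10}$$

Run a reverse search from $v$ in $G-S$. Let $A$ be the set of discovered but unprocessed nodes, initially $\{v\}$. Processing $u\in A$ reveals all its incoming edges. If $\zeta$ of them are live, the size of $A$ becomes at most $|A|-1+\zeta$. Here $\mathbb E\zeta\le1$ and $\Pr[\zeta=0]=\ell_u$.

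Stop when $|A|=0$ or $|A|\ge h$. By (10), the quantity $\Psi(|A|)+\sum_{u\text{ processed}}\ell_u$ is a supermartingale up to that time.

At the stopping time, every unprocessed node that reaches $v$ must reach $A$ within the graph induced by the unprocessed nodes. The edges of that graph are unexamined. By (9), these nodes have expected total $\ell$-weight at most $\sqrt{3n|A|}\le\Psi(|A|)$. Consequently,
$$\chi(G-S,v)\le4\Psi(1)=4\big(\sqrt{3n/h}+h-1\big)\le4(\sqrt3+1)n^{1/3}<11n^{1/3}.\qquad\square$$

### Proof of Corollary 3.4

Deleting $B$ increases neither $\lambda$ nor $K$. In $G-B$, the objective value of $A\setminus B$ is $D(A\cup B)-D(B)$. By a union bound, its lower bound is at most the sum of the marginal gains. Theorem 3.3 now gives the inequality.

As in [10], each greedy step then closes at least a $\gamma/k$ fraction of the remaining distance to $\mathrm{OPT}$. $\square$

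### Proof of Lemma 5.1

Explore forward from $s$. After linear preprocessing, a subset with independent inclusion probabilities summing to $\mu$ can be drawn in expected time $O(1+\mu)$ [6]. We use this for the outgoing edges of each active node.

At $s$, first draw the index of the first live edge from its conditional distribution, using an alias table. Then draw an unconditioned subset and keep its later edges. This costs $O(I)$ in expectation.

The remaining expected cost, including shortest paths and dominators [7], is linear in the expected number of active nodes and live edges between them. To count these edges, consider an unconditioned realization and fix the states of all edges not entering $v$. This determines the nodes active in $G-v$, and $v$ is active exactly when one of their edges into $v$ is live. Given the first such live edge, the other edges into $v$ contribute at most $1+\lambda$ live edges in expectation.

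So $v$ accounts for at most $(2+\lambda)\Pr[v\text{ active}]$ edges in expectation. Summing over $v$ and dividing by $\pi$ gives $O((1+\lambda)I)$.

Finally, every active node dominates itself. Blocking the $k$ nodes most likely to be active therefore shows that $\mathrm{OPT}^L\ge k\pi I/n$. $\square$

### Proof of Lemma 5.2

Put $\beta=\epsilon/10$. By Bernstein's inequality, a sum $X$ of independent indicators satisfies
$$|X-\mathbb EX|\le\beta(\mathbb EX+\Lambda)\tag{11}$$
except with probability at most $2e^{-\beta^2\Lambda/3}$.

Let $\mu(A)=Z(A)/(\pi n)$, and let $\mu^*=\mu(A^*)$ be its maximum over $|A|\le k$. Lemma 5.1 gives $\mu^*\ge kI/n^2$, so $\theta\mu^*$ reaches $4\Lambda$ within $O(\log n)$ rounds. By a union bound, with probability at least $1-\delta/3$, inequality (11) holds for the coverage of every feasible set in all these rounds.

In any round with $\theta\mu^*\ge4\Lambda$, inequality (11) for $A^*$ implies that $A^*$ covers at least $2\Lambda$ samples. Greedy attains a $1-1/e$ fraction of the optimal coverage [15], so the procedure stops. Each such round thus stops with probability at least $3/4$, and the expected number of samples is $O(\Lambda/\mu^*)$.

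On the event above, let $X\ge\Lambda$ be the coverage of the returned set $B$. Then (11) gives
$$(1+\beta)\theta\mu(B)\ge(1-\beta)X,\qquad(1-\beta)\theta\mu^*\le\frac X{1-1/e}+\beta\Lambda\le\frac{(1+\beta)X}{1-1/e}.$$
Both claims follow, since $\big(\frac{1-\beta}{1+\beta}\big)^2\ge1-4\beta$. $\square$

### Proof of Theorem 3.1

Suppose that both calls to Cover succeed. Since $D^L\le D\le D^U$,
$$\max\{D(B_L),D(B_U)\}\ge(1-1/e)(1-0.4\epsilon)\,\tau\cdot\mathrm{OPT}.$$

In Line 3, let $x^*$ be the larger of the two expected counts, and let $x$ be the expected count of the selected set. Lemma 5.2 gives $x^*\ge\Lambda/2$. With probability at least $1-\delta/3$, both counts satisfy (11). In that case
$$(1+\beta)x+\beta\Lambda\ge(1-\beta)x^*-\beta\Lambda,$$
so $x\ge(1-0.6\epsilon)x^*$. This proves the ratio $(1-1/e-\epsilon)\tau$. For $\lambda\le1$, Theorem 3.3 gives
$$\tau\ge\mathrm{OPT}^L/\mathrm{OPT}\ge\gamma\ge\max\{1-\lambda,\ n^{-1/3}/500\}.$$

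Each run of greedy coverage takes time linear in $n$ plus the total size of the samples. Lemmas 5.1 and 5.2 therefore bound the expected time by $O(m+(1+\lambda)n^2\Lambda/k)$. $\square$

### Proof of Lemma 6.2

**Links.** Let $1/\beta$ be a positive multiple of 16. To make a node $v$ *listen to a set $X$ at rate $\beta$*, add a new relay. Give it an edge of probability $8\beta/|X|$ from each node of $X$, and an edge of probability $1/8$ to $v$.

If a fraction $x$ of $X$ is active, this link fires with probability between $(1-4\beta)\beta x$ and $\beta x$. For $|X|=1$, the probability is exactly $\beta x$. Each node below has at most four links, each with $|X|=O(k)$ and $1/\beta=O(w)$. This gives (c).

**Construction.** Let $\rho$ be a sufficiently small constant with $1/\rho$ a multiple of 16. The integers $t$ and $M$ are chosen below, and $k=MtN/2$.

Each chain starts from $X_0=\{s\}$ and has $t$ stages. Stage $i$ consists of a copy $\Gamma_i$ of the node set of $\Gamma$ and a set $X_i$ of $k/\rho^4$ nodes.

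- Each node of $\Gamma_i$ listens to $X_{i-1}$ at rate $\rho^2$, and to each of its three neighbors at rate $\rho$.
- Each node of $X_i$ listens to $X_{i-1}$ and to $\Gamma_i$, both at rate $\rho^4$.
- Each terminal of the chain listens to $X_t$ at rate $1/(16w)$.

**One stage.** Fix a set of at most $k$ blockers, none of them a relay. Let $x_i$ be the active fraction of $X_i$, and let $U$ be the unblocked part of $\Gamma_i$. Write $d_U(u)$ for the number of neighbors of $u$ in $U$, and set
$$f(U)=\frac1N\sum_{u\in U}\big(1+\rho d_U(u)\big)=\frac{(1+3\rho)|U|-\rho\,\mathrm{cut}(U)}N.$$

Condition on the earlier stages. The links from $X_{i-1}$ to $U$ fire independently, each with probability $z=\rho^2x_{i-1}(1-O(\rho^2))$. A node $u\in U$ is active with probability at least $1-(1-z)(1-\rho z)^{d_U(u)}$. Counting paths shows that this probability is at most $z\big(1+\rho d_U(u)+\sum_{j\ge2}(3\rho)^j\big)$.

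Hence the active fraction $y$ of $\Gamma_i$ has mean $\rho^2x_{i-1}(f(U)\pm O(\rho^2))$. Given $y$, an unblocked node of $X_i$ is active with probability $\rho^4(x_{i-1}+y)(1-O(\rho^4))$. At most a $\rho^4$ fraction of $X_i$ is blocked. So, for an absolute constant $c_1$,
$$\mathbb E[x_i\mid\text{earlier stages}]=x_{i-1}\,\rho^4\exp\big(\rho^2f(U)\pm c_1\rho^4\big).\tag{12}$$

**Parameters.** Fix $\rho$ with $4c_1\rho\le\epsilon_0$. Let $t=O(\ln\ln h)$ be the least integer with $e^{t\rho^3\epsilon_0/2}\ge256\ln h$. Put
$$f_0=\frac{1+3\rho}2-\frac{\rho c^*}N\in[0,1],\qquad a=\rho^{4t}e^{t(\rho^2f_0+c_1\rho^4)}.$$
Then $\rho^{4t}\le a\le e^{-t}\le1/(256\ln h)$. Choose an integer $M\in[1/(2a),1/a]$. The size bounds follow.

**Part (a).** Block one side of an optimal bisection in every $\Gamma_i$. Then $f(U)\le f_0$ in each stage, so (12) gives $\mathbb Ex_t\le a$ in each chain. The expected number of active terminals is at most $Ma/16\le1/16$.

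**Part (b).** The average of $|U|$ over all $Mt$ stages is at least $N/2$. In a NO instance, the average of $f(U)$ is therefore at least $f_0+\rho\epsilon_0$. The same holds if $B=\emptyset$, because then $f(U)=1+3\rho$. By (12) and the AM–GM inequality,
$$\sum_{\text{chains}}\mathbb Ex_t\ge Ma\,e^{t(\rho^3\epsilon_0-2c_1\rho^4)}\ge128\ln h.$$

Each chain has at least $w/2$ unblocked terminals. Given $x_t$, one of them is active with probability at least $1-e^{-3x_t/128}\ge x_t/64$. The chains are independent, so all terminals are inactive with probability at most $\exp(-\sum\mathbb Ex_t/64)\le h^{-2}$. $\square$

### Proof of Lemma 6.3

Put $\eta=1/\ln h$ and $L=2\ln^2h$. Then
$$1/g\le\eta,\qquad1-\lambda\le\frac\eta{2h},\qquad\frac{k+L}W\le\frac\eta{2h}.$$
Fix $B$ with $|B|\le k$. Let $k_j$ be the number of blockers in layer $j$, and let $y_j$ be the active fraction of that layer in $\phi-B$. Set $u_j=(j-1)y_j$, and call layer $j$ *good* if $u_j\ge2-6\eta$.

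**One active terminal suffices.** Condition on a state of the base and terminals in which some terminal is active. Then $u_g\ge2-2/g$. We show that all layers are good with probability at least $1-h^{-2}$.

Given layer $j$, the unblocked nodes of layer $j+1$ are active independently, each with probability
$$P\ge1-e^{-\lambda y_j}\ge\lambda(1-1/j)\min\{y_j,2/j\}.$$
Let $n'=W(j+1)$ and $0\le\theta\le L$. Using $1-e^{-x}\ge x(1-x)$ and the three bounds above,
$$\begin{aligned}
\mathbb E[e^{-\theta u_{j+1}}\mid\text{layer }j]&\le\exp\big(-(n'-k)P(1-e^{-\theta j/n'})\big)\\
&\le\exp\big(-\theta jP(1-k/W)(1-L/W)\big)\\
&\le\exp\big(-\theta(1-\eta/h)\min\{u_j,\,2-2/g\}\big).
\end{aligned}$$
With $\theta'=\theta(1-\eta/h)$, this gives
$$\mathbb Ee^{-\theta u_{j+1}}\le\mathbb Ee^{-\theta'u_j}+e^{-\theta'(2-2/g)}.$$

Start from $\theta=L$ at any layer $j$ and iterate down to layer $g$. The parameter stays at least $L(1-\eta)$, so $\mathbb Ee^{-Lu_j}\le he^{-2L(1-2\eta)}$. By Markov's inequality, layer $j$ fails to be good with probability at most $he^{-2L\eta}=h^{-3}$. A union bound over the layers proves the claim.

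**YES instances.** By the claim and Lemma 6.2(b), with no blockers all layers are good with probability at least $1-2h^{-2}$. Each layer $j>g$ then has at least $W$ active nodes, so the cone has at least $Wh/2$. The set in Lemma 6.2(a) protects all of them with probability at least $15/16-2h^{-2}$.

**NO instances.** Let $d_j$ be the protected fraction of layer $j$. An unblocked node of layer $j+1$ is protected only if it receives a live edge from a protected node, and none from a node active in $\phi-B$. Given the earlier layers, this has probability at most $d_je^{-\lambda y_j}$.

Let $\Delta_j=\mathbb E[d_j;\ \text{layers }g,\dots,j\text{ are good}]$. Then $\Delta_g\le1$ and
$$\Delta_{j+1}\le e^{-(2-8\eta)/j}\Delta_j+\frac{k_{j+1}}{W(j+1)}.$$
For $g\le i\le j\le h$, we have $\prod_{l=i}^{j-1}e^{-(2-8\eta)/l}\le(i/j)^{2-8\eta}\le e^8(i/j)^2$. Since $kh\le W$,
$$\Delta_j\le\frac{e^8}{j^2}\Big(g^2+\sum_i\frac{k_i\,i}W\Big)\le\frac{e^8(g^2+1)}{j^2}.$$

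By the claim and Lemma 6.2(b), $\mathbb Ed_j\le\Delta_j+2h^{-2}$. The expected number of protected cone nodes is thus at most
$$g/2+\sum_{j>g}Wj\,\mathbb Ed_j=O(Wg^2\ln h).\qquad\square$$

### Proof of Theorem 6.1

Replacing each blocked relay by its only out-neighbor lowers $D$ by at most $k$, which is negligible in every bound below. In NO instances we may therefore assume that no relay is blocked.

**Part 1.** Let $h$ be the largest integer with $2h\ln h<1/(1-\lambda)$. It is large when $\lambda_0$ is close to 1. Lowering $\lambda$ slightly, we may assume that it is rational. Take $w=1$, and attach to one base $\kappa=kh^2$ separate copies of the terminal set and its cone. The construction has polynomial size and in-weight at most $\lambda$.

In a YES instance, Lemma 6.3 gives $\mathrm{OPT}=\Omega(\kappa Wh)$.

In a NO instance, each copy that contains no blocker contributes $O(Wg^2\ln h)$. The other copies, at most $k$ in number, contain $O(kWh^2)=O(\kappa W)$ nodes in total. The base and the relays also contain $O(\kappa W)$ nodes. Hence $\mathrm{OPT}=O(\kappa Wg^2\ln h)$.

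Since $g=2M=(\ln h)^{O(1)}$, the gap is $h/(\ln h)^{O(1)}$, as required.

**Part 2.** Take $h=N^d$ for a large constant $d$, together with $w=2k$, $\lambda=1$ and a single cone. Every feasible set contains at most $w/2$ terminals of each chain.

The cone already has weighted cascade probabilities. By Lemma 6.2(c), the other nodes acquire them once we pad their in-degrees with edges from a common pool of $O(k^2)$ new nodes. The pool has no incoming edges and is never active.

We have $k,g=N^{1+o(1)}$ and $W=N^{d+1+o(1)}$, so $n=N^{3d+1+o(1)}$. The base and the relays contain $O(W)$ nodes. Lemma 6.3 gives the gap
$$\Omega\big(h/(g^2\ln h)\big)=N^{d-2-o(1)},$$
which exceeds $n^{1/3-\epsilon}$ for large $d$.

**Part 3.** Fix a rational $0<\beta\le\min\{\lambda-1,1\}$ and a large constant $d$. Take $b=N^2$, $h=b^d$ and $w=2k$. Let $Y_0$ be the terminal set, and put $\ell=\lceil3|Y_0|\ln h/\beta\rceil$. For large $N$, each of $2k$, $\ell$ and the number of nodes constructed so far is at most $b$.

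For $i=1,\dots,d$, level $i$ consists of $b^i$ disjoint directed paths. Each path has $\ell$ nodes, joined by edges of probability 1. Let $Y_i$ be the set of their last nodes. Every node of level $i$ also receives an edge of probability $\beta/|Y_{i-1}|$ from each node of $Y_{i-1}$. The in-weight is at most $\lambda$, and $n=O(b^{d+1})$.

Suppose that at least a $1/|Y_0|$ fraction of $Y_{i-1}$ is active. Then a blocker-free path of level $i$ has an inactive last node with probability at most $e^{-\beta\ell/|Y_0|}\le h^{-3}$. If this happens to no such path, at least half of $Y_i$ is active. Hence, once a terminal is active, all blocker-free paths have active last nodes except with probability $O(h^{-2})$.

In a YES instance, Lemma 6.2 now shows that some feasible set protects all of $Y_d$ with probability at least $1/2$. So $\mathrm{OPT}\ge b^d/2$.

In a NO instance, each $Y_i$ with $i\ge1$ contains $O(b)$ protected nodes in expectation. For $i\ge2$, a blocker-free path of level $i$ contains a protected node only if it receives a live edge from a protected node of $Y_{i-1}$. The expected number of such edges is at most $b^i\ell\cdot O(b)/b^{i-1}=O(b^3)$, and each affects at most $\ell\le b$ nodes of level $i$. The base, the terminals with their relays, level 1 and the paths containing blockers have $O(b^2)$ nodes in total. Thus $\mathrm{OPT}=O(b^4)$.

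The gap is $\Omega(n^{(d-4)/(d+1)})$, which exceeds $n^{1-\epsilon}$ for large $d$.

**Finding blocker sets.** With polynomially many simulations, $D(B)$ can be estimated within an additive error of 1 with high probability. An algorithm that finds blocker sets with any of the stated ratios would therefore decide the gap problem in randomized polynomial time. $\square$
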